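\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ball}{\mathrm{ball}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\Qed}{$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large OCCAM'S RAZOR FOR UNIVERSES\\[2mm] WITHOUT COORDINATES}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Algorithmic theories of everything rest on coding theorems: a history that a
random program is likely to produce has a short program. Physics, however,
identifies histories that differ by a symmetry. We determine what this
identification does to the coding theorem. Let a history be a set of events on
countably many cells, and let $\Gamma$ be a recursive closed group of
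permutations of the cells. Let $f(n)$ be the number of bits needed, in the
worst case, to describe some member of a $\Gamma$-orbit of probability at least
$2^{-n}$. There are exactly three possibilities. If $\Gamma$ is compact, then
$f$ is linear. If $\Gamma$ is locally compact but not compact, like the
translations of a lattice, then $f$ is the busy beaver function of an iterated
halting problem, up to a logarithmic shift of its argument. For every other
group $f$ is eventually infinite: some orbit of positive probability has no
describable member. This holds for monotone, enumerable output, and general
Turing machines. For histories that are specified completely, like bitstrings
or continuous fields, we prove a linear bound for all effective actions of
locally compact groups. We show that it fails for an abelian gauge group, even
under a recursive prior.
\end{abstract}

\section{Introduction to Universes Without Coordinates}

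Schmidhuber \cite{Schmidhuber} treats the history of a universe as a possibly
infinite bitstring drawn from a formally describable prior. His case for
Occam's razor consists of coding theorems that extend Levin's theorem on halting
programs \cite{Levin} to machines running forever. Under suitable priors, a
history of probability $2^{-n}$ has a program of about $n$ bits
\cite[Theorems 5.3--5.5]{Schmidhuber}.

A bitstring, however, is a history together with a coordinate system. Moving
the origin or changing the gauge alters the string, but nothing an inhabitant
could observe. The probability of a universe should therefore be the total
probability of all its presentations, and its complexity should be that of the
simplest one. Does a probable universe still have a short description?

\begin{example}[No origin]
{\em A machine with random input reports events on a spacetime lattice $\Z^4$.
With probability $1/2$ it reports a translate of one and the same history.
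Each single translate may be extremely unlikely, so the usual coding theorems
give no useful bound. We will see that every translate may require a program
whose length exceeds any recursive bound in the size of the machine.}
\end{example}

\begin{example}[No names]
{\em In Tegmark's ensemble \cite{Tegmark}, discussed in
\cite[Section 7.7]{Schmidhuber}, a universe is a mathematical structure. Its
points have no names, so all permutations of the points count as changes of
coordinates.}
\end{example}

The two extreme cases are known. Without any symmetry, a set enumerated with
positive probability is enumerable \cite{deLeeuw}, and Solovay \cite{Solovay}
showed that it has a short program. If all permutations are allowed, then the
structures of Slaman \cite{Slaman} and Wehner \cite{Wehner} are produced by
almost every random input, yet have no computable copy. We settle all the
groups in between.

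\subsection{Outline of Main Results}

Section \ref{prelim} defines the complexity and probability of an orbit for the
three machine types of \cite{Schmidhuber}.

Section \ref{coding} states the main result, Theorem \ref{main}. The worst
description length of a probable universe is linear, of busy beaver size, or
infinite, and the topology of the symmetry group alone decides which. The same
section proves the upper bounds.

Section \ref{shuffle} proves the lower bounds for all noncompact groups with a
single algorithm, {\bf SHUFFLE} (Theorem \ref{evasion}).

Section \ref{specified} considers machines that must also announce what does
{\em not} happen. For them there is a linear coding theorem under locally
compact symmetry, which may now be continuous (Theorem \ref{metric}). There is
none under integer gauge symmetry (Theorem \ref{gauge}).

Section \ref{physics} discusses consequences and earlier work.

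\section{Preliminaries}
\label{prelim}

\subsection{Notation}

$B^*$ and $B^\infty$ are the sets of finite and infinite bitstrings, and
$B^\sharp$ is their union. We write $l(p)$ for the length of $p$, $\log$ for
the binary logarithm, and $\Pr$ for the fair coin measure on $B^\infty$. Fix a
recursive pairing bijection with $\langle i,j\rangle\ge i$.

The halting problem relative to an oracle $A$ is $A'$. The {\em busy beaver
number} $BB^A(n)$ is the largest number output by a halting program of at most
$n$ bits with oracle $A$. Program sizes refer to optimal machines. Constants
may depend on the machines, the group and its action, but not on histories.
Standard facts on jumps and the arithmetic hierarchy are in \cite{Soare}.

As in \cite{Schmidhuber}, we use three classes of Turing machines with
self-delimiting input. A {\em monotone} machine (class $M$) only appends to its
output. An {\em enumerable output machine} (class $E$) may edit its output,
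provided it never decreases lexicographically. A {\em general} machine
(class $G$) may edit freely. For $C\in\{M,E,G\}$ let $U^C$ be universal in $C$.
We write $U^C(p)\leadsto w$ if the machine reads $p$ and its output converges
bit by bit to $w\in B^\sharp$. From now on
\[
A=\emptyset\ \mbox{ if } C=M,\qquad A=\emptyset'\ \mbox{ if } C\in\{E,G\}.
\]

\subsection{Symmetries, Histories, Universes}

\begin{definition}[Symmetry groups]
The {\em cells} are the natural numbers. A {\em symmetry group} is a group
$\Gamma$ of permutations of the cells that is closed, within the group of all
permutations, under pointwise convergence. For a finite set $F$ of cells,
$\Gamma_F$ is the subgroup fixing each cell of $F$. We call $\Gamma$
{\em recursive} if one can decide whether a finite partial map extends to an
element of $\Gamma$, and compute $|\Gamma_Fv|\in\N\cup\{\infty\}$ from $F$
and $v$.
\end{definition}

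It is well known that $\Gamma$ is compact iff all its orbits on cells are
finite, and locally compact iff some $\Gamma_F$ is compact (see, e.g.,
\cite[Section 5]{KMPZ}). In a recursive group, extending finite maps back and
forth yields a uniformly recursive dense sequence $\gamma_0,\gamma_1,\ldots$

\begin{definition}[Histories and universes]
An {\em event} is a tuple $(a,u_1,\ldots,u_k)$ consisting of a {\em label}
$a\in\N$ and finitely many cells. An element $g\in\Gamma$ maps it to
$(a,gu_1,\ldots,gu_k)$. A {\em history} is a set $x$ of events. Its
{\em universe} is the orbit $[x]=\{gx:g\in\Gamma\}$.
\end{definition}

Number the events effectively. A string $w\in B^\sharp$ {\em lists} the history
consisting of those events $i$ for which $w$ has a 0 at some position
$\langle i,j\rangle$. Thus every event must be reported sooner or later, in any
order.

\begin{definition}[Occam function]
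$K^C[x]$ is the least $l(p)$ such that $U^C(p)\leadsto w$ for some $w$ listing a
member of $[x]$. It is $\infty$ if there is no such finite $p$. $P^C[x]$ is the
probability that $U^C$ converges to such a $w$ on random input. The
{\em Occam function} of $\Gamma$ is
\[
f^C_\Gamma(n)=\sup\{K^C[x]:\ P^C[x]\ge 2^{-n}\}.
\]
\end{definition}

Orbits are analytic sets, so these probabilities exist. A coding theorem is an
upper bound on $f^C_\Gamma$.

\subsection{From Turing Machines to Samplers}

A {\em sampler} $\Phi$ is a program with oracle $A$ that reads a random input
$r\in B^\infty$ and enumerates a set $\Phi(r)$. Let $W_e$ be the $e$-th
$A$-enumerable history. The next lemma lets us treat the three classes together.

\begin{lemma}
\label{translate}
(i) From $p\in B^*$ one can compute an $e$ such that $w$ lists $W_e$ whenever
$U^C(p)\leadsto w$.

(ii) A $k$-bit program enumerating $x$ with oracle $A$ can be effectively
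turned into a $U^C$-program of length $k+O(\log k)$ listing $x$. Every $k$-bit
sampler satisfies $P^C[x]\ge 2^{-k-O(\log k)}\Pr[\Phi(r)\in[x]]$.

(iii) From $n$ one can compute a sampler $\Phi_n$ such that
$\Pr[\Phi_n(r)\in[x]]\ge P^C[x]-2^{-n-1}$ for all $x$.
\end{lemma}

\Proof For $C=M$, parts (i) and (iii) are immediate. For (ii), read the program
in self-delimiting form. Print 0 at position $\langle i,j\rangle$ if it
enumerates $i$ within $j$ steps, and 1 otherwise.

Now let $C\in\{E,G\}$. Let $R_{i,j,t}$ be the set of inputs on which $U^C$ shows
a 0 at position $\langle i,j\rangle$ at all times after $t$. These sets are
uniformly $\Pi^0_1$. On a converging input $r$, event $i$ is listed iff $r$ lies
in some $R_{i,j,t}$. Taking $r=p00\ldots$ gives (i).

With $\emptyset'$ one can find clopen supersets of the $R_{i,j,t}$ whose excess
measures sum to at most $2^{-n-1}$. Let $\Phi_n(r)$ enumerate $i$ if $r$ lies in
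the superset of some $R_{i,j,t}$. This gives (iii).

For (ii), proceed as for $M$, but answer the oracle queries for position
$\langle i,j\rangle$ by the $j$-step approximation of $\emptyset'$. If one of
these answers later proves wrong, set that position to 1. This machine only
appends bits and changes 0 to 1, so it belongs to both classes. \Qed

We use one nontrivial result from the literature. Its proof rests on a
recursive winning strategy in a game and works with any oracle.

\begin{theorem}[Solovay \cite{Solovay}; see also \cite{Vereshchagin}]
\label{solovay}
If a $k$-bit sampler enumerates a set $L$ with probability at least $2^{-n}$,
then a program of $3n+O(k+\log n)$ bits enumerates $L$ with oracle $A$ and
without random input.
\end{theorem}

\section{Probability vs Complexity Under Symmetry}
\label{coding}

\begin{theorem}[Trichotomy]
\label{main}
Let $\Gamma$ be a recursive symmetry group and $C\in\{M,E,G\}$. There is a
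constant $c$ such that the following holds for all large $n$.

(a) If $\Gamma$ is compact, then
\[
n-c\log n\ \le\ f^C_\Gamma(n)\ \le\ 3n+c\log n .
\]

(b) If $\Gamma$ is locally compact but not compact, then
\[
BB^{A''}(n-c\log n)\ \le\ f^C_\Gamma(n)\ \le\ BB^{A''}(n+c\log n).
\]

(c) If $\Gamma$ is not locally compact, then $f^C_\Gamma(n)=\infty$: there is a
universe with $P^C[x]>0$ and $K^C[x]=\infty$.
\end{theorem}

The oracle in (b) is $\emptyset''$ for monotone machines and $\emptyset'''$ for
the other two classes. Every symmetry group is recursive relative to some
oracle, and all our proofs relativize. In that form the theorem characterizes
compactness and local compactness among {\em all} closed permutation groups.

\subsection{Compact Symmetries}

Let $H=\Gamma_F$ be compact. Let $L(x)$ be the set of finite histories contained
in $hx$ for some $h\in H$. Since the $\gamma_j$ lying in $H$ are dense in $H$,
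we can enumerate $L(x)$ uniformly from an enumeration of $x$. The following
compactness argument gives the converse.

\begin{lemma}
\label{age}
$L(x)=L(y)$ iff $Hx=Hy$. From any enumeration of $L(x)$ one can uniformly
enumerate a member of $Hx$.
\end{lemma}

\Proof Clearly $L(x)$ depends only on $Hx$. Suppose $L(x)=L(y)$. For finite
$\sigma\subseteq x$, the sets $\{h\in H:\sigma\subseteq hy\}$ are closed and
have the finite intersection property. Hence $x\subseteq hy$ for some $h\in H$.
Likewise $y\subseteq h'x$, so $x\subseteq hy\subseteq hh'x$. Every $H$-orbit of
events is finite, and $x$ and $hh'x$ contain equally many of its elements.
Therefore $x=hy$.

Let $\tau_0,\tau_1,\ldots$ enumerate $L(x)$, and put $\sigma_0=\emptyset$. Search
for $\sigma_{m+1}\in L(x)$ containing both $\sigma_m$ and an $H$-translate of
$\tau_m$. It exists: if $\sigma_m\subseteq hx$ and $\tau_m\subseteq h'x$, take
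$\sigma_m\cup hh'^{-1}\tau_m$. The union $y$ of the $\sigma_m$ satisfies
$L(y)=L(x)$. \Qed

\noindent{\bf Proof of Theorem \ref{main}(a).} Take $H=\Gamma$, and let
$P^C[x]\ge2^{-n}$. The sampler $r\mapsto L(\Phi_n(r))$ has $O(\log n)$ bits and
enumerates $L(x)$ with probability at least $2^{-n-1}$. The upper bound follows
from Theorem \ref{solovay} and Lemmas \ref{age} and \ref{translate}(ii).

The histories $\{(a,0)\}$ with $a<2^m$ lie in $2^m$ different universes, each of
probability at least $2^{-m-O(\log m)}$. One of them has no program shorter than
$m$ bits. This gives the lower bound. \Qed

\subsection{Locally Compact Symmetries}

\noindent{\bf Proof of the upper bound in Theorem \ref{main}(b).} Let
$H=\Gamma_F$ be compact. Each coset $Hg$ is open and so contains some
$\gamma_j$. By Lemma \ref{age},
\begin{equation}
\label{rooted}
z\in[x]\iff L(\gamma_jz)=L(x)\ \mbox{ for some } j .
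\end{equation}
Let $P^C[x]\ge2^{-n}$ and $T=\{r:\Phi_n(r)\in[x]\}$, so that
$\Pr T\ge2^{-n-1}$. By (\ref{rooted}) there is a $j$ such that
$L(\gamma_j\Phi_n(r))=L(x)$ with positive probability. By Theorem \ref{solovay}
and Lemma \ref{age}, the universe $[x]$ contains some $W_e$. It remains to bound
such an $e$. Define
\[
T_{e,m}=\{r:\ L(\gamma_j\Phi_n(r))=L(W_e)\ \mbox{ for some } j\le m\}.
\]
These sets and their finite unions are uniformly $\Pi^0_2$ relative to $A$.
Hence $A''$ computes their measures to any precision. Run the following
algorithm with oracle $A''$.

\begin{quote}
Start with $R=\emptyset$. Search by dovetailing for a pair $(e,m)$ with
$\Pr(R\cup T_{e,m})>\Pr R+2^{-n-2}$. Print $e$, add $T_{e,m}$ to $R$, and repeat.
\end{quote}

At most $2^{n+2}$ numbers are printed. Suppose none of them satisfies
$W_e\in[x]$. Then the final $R$ is disjoint from $T$. But for $W_e\in[x]$ the
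sets $T_{e,m}$ increase to $T$, so the search would succeed once more.

Thus some $e$ with $W_e\in[x]$ is $A''$-computable from $n$ and its position in
the printout. So is the length of a $U^C$-program listing $W_e$. This length is
therefore at most $BB^{A''}(n+O(\log n))$. \Qed

\section{Probable Universes Without Short Programs}
\label{shuffle}

The remaining claims of Theorem \ref{main} will follow from one construction.

\begin{theorem}
\label{evasion}
Let $\Gamma$ be recursive and not compact. Let $y_0,y_1,\ldots$ be uniformly
$A$-enumerable histories, let $b:\N\to\N$ be $A$-recursive, and put
$b_\infty=\liminf_s b(s)$. If $\Gamma$ is locally compact, assume
$b_\infty<\infty$. From programs for $(y_e)$ and $b$ one can compute a sampler
$\Phi$ such that, for some history $x$,
\[
\Pr[\Phi(r)\in[x]]\ge 1/2,\qquad y_e\notin[x]\ \mbox{ for all } e<b_\infty .
\]
\end{theorem}

The idea is as follows. The sampler keeps one finite draft of a history, which
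different inputs see in different coordinates. It wants the rival $y_e$ to put
a label on a cell $u$ that the sampler's own cell $v$ will never receive. It
first changes coordinates so that different classes of inputs have their $v$ at
different cells of the draft. It then tags all cells and waits for the rival to
reveal which of them is $u$. At most one class regards that cell as $v$. This
class falls silent while all the others mark the cell. Once the rival has
copied the mark, the old coordinates are restored, and no input has printed the
mark on $v$. A rival that refuses either step is wrong anyway.

\subsection{Layers of Coordinates}

A tuple $g_1,\ldots,g_N\in\Gamma$ {\em separates} a set $S$ of cells if
$g_iu=g_{i'}u'$ with $u,u'\in S$ implies $u=u'$. The next lemma is a variant of
the sunflower lemma \cite{ErdosRado}.

\begin{lemma}
\label{sunflower}
Given $N$, finite sets $F$ and $S$, and a cell $v$ with $\Gamma_Fv$ infinite,
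one can find recursive $g_1,\ldots,g_N\in\Gamma_F$ that separate $S$ and map $v$
to $N$ different cells.
\end{lemma}

\Proof Take an infinite sequence in $\Gamma_F$ whose terms map $v$ to different
cells. Pass to a subsequence along which the image of each $u\in S$ either is
constant or tends to infinity. Select $N$ terms one by one, such that each maps
all cells of the second kind outside the earlier images of $S$. If
$g_iu=g_{i'}u'$ with $i<i'$, then $u'$ is of the first kind. Hence $g_iu=g_iu'$
and $u=u'$. The required properties involve only values on
$F\cup S\cup\{v\}$, so a search among the $\gamma_j$ succeeds. \Qed

Split the input $r$ into independent, uniformly distributed numbers
$r_e\in\{1,\ldots,N_e\}$, where $N_e=2^{e+2}$ for $e\ge0$. A {\em layer} with
{\em index} $e$ is a tuple $(g_1,\ldots,g_{N_e})$ of elements of $\Gamma$.

The sampler stores a stack of layers $g^1,\ldots,g^k$ with distinct indices
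$e_1,\ldots,e_k$, and a finite set $X$ of one-cell events, the {\em draft}.
Neither depends on $r$. For $j\le k$ put
\[
h^j_r=g^j_{r_{e_j}}\cdots g^1_{r_{e_1}},\qquad h^0_r=\mathrm{id}.
\]
The {\em view} of input $r$ is $(h^k_r)^{-1}X$. There are two stack operations.

\begin{quote}
{\tt PUSH} puts a layer $(g_i)$ on top and sets $X:=\bigcup_i g_iX$.

{\tt POP} removes the top layer $(g_i)$ and sets $X:=\bigcup_i g_i^{-1}X$.
\end{quote}

For $j\le k$ and a cell $z$, let $D(j,z)$ be the set of all cells
$g^k_{i_k}\cdots g^{j+1}_{i_{j+1}}z$. In particular $D(k,z)=\{z\}$. A label $a$
{\em reaches} $(j,z)$ if $(a,u)\in X$ for some $u\in D(j,z)$.

\begin{lemma}
\label{reach}
(i) Neither operation shrinks any view.

(ii) A {\tt POP} with $k>j$ does not change which labels reach $(j,z)$.

(iii) Suppose a pushed layer separates a set $S$ containing all cells of $X$.
If $D(j,z)\subseteq S$, then the {\tt PUSH} does not change which labels reach
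$(j,z)$. Disjoint sets $D(j,z),D(j,z')\subseteq S$ stay disjoint.
\end{lemma}

\Proof After a {\tt PUSH} the draft contains each $g_iX$, and after a {\tt POP}
each $g_i^{-1}X$. This gives (i). After a {\tt POP}, label $a$ lies on $u$ iff it
lay on some $g_iu$ before. This gives (ii). A {\tt PUSH} applies the map
$Z\mapsto\bigcup_ig_iZ$ both to $D(j,z)$ and to the set of cells carrying $a$.
By separation, two subsets of $S$ meet iff their images under this map meet.
This gives (iii). \Qed

A new layer with index $e$ will have to fix a finite set $F(e)$, which depends
on the current stack. If $\Gamma$ is locally compact, let $F(e)=\emptyset$.
Otherwise let $J(e)$ be the highest position of a layer with index less than
$e$, or 0 if there is none, and put
\begin{equation}
\label{F}
F(e)=\bigcup_{j\le J(e)}\ \bigcup_r\ h^j_r\{0,\ldots,e\}.
\end{equation}
In both cases $\Gamma_{F(e)}$ is not compact. Let $v(e)$ be the least cell with
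an infinite orbit under it.

\subsection{Algorithm SHUFFLE}

Fix a recursive sequence of {\em tasks}. Each task is a pair $(e,u)$, and each
pair occurs infinitely often. A task is {\em idle}, {\em open} or {\em closed}.
The tasks that are not idle always form an initial segment, and the open ones
own the layers of the stack, in order. Every label is created once, either as a
{\em tag} or as a {\em marker}. Initially all tasks are idle, and the stack and
the draft are empty.

At stage $s$, an open task $(e,u)$ is {\em due} if one of the following holds.

\begin{quote}
(0) $e\ge b(s)$.

(1) The task has no marker, and within $s$ steps $y_e$ has enumerated $(a,u)$
for some tag $a$ created since the task was last opened.

(2) The task has a marker $a'$, and within $s$ steps $y_e$ has enumerated
$(a',u)$.
\end{quote}

\begin{quote}
Algorithm {\bf SHUFFLE}: For $s=0,1,\ldots$ perform these steps.

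{\bf 1.} If some task is due, the first such task $(e,u)$ {\em acts}. Make all
later tasks idle and {\tt POP} their layers. They lose their markers and guards,
although the labels stay in $X$. Let $(g_i)$ and $v$ be the layer and the cell
which the acting task chose in step 4. Apply the first case that holds.

\quad (0) {\tt POP} and close the task.

\quad (1) Pick one such tag $a$. Create a marker $a'$ for the task and put it on
all cells of $X$ that carry $a$. If $(a,g_iv)\in X$, then {\em silence} all
inputs with $r_e=i$ for as long as the task stays open.

\quad (2) {\tt POP}, delete $(a',v)$ from $X$, and close the task.

{\bf 2.} For each cell $n\le s$, create a new tag and put it on $n$.

{\bf 3.} If the input $r$ is not silenced, print its view.

{\bf 4.} {\em Start} the first idle task $(e,u)$. If $e\ge b(s)$ or some layer
has index $e$, close the task at once. Otherwise let $v=v(e)$ and {\em guard}
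the pair $(k,v)$, where $k$ is the current height of the stack. Let $S$ be the
union of the cells of $X$ and the sets $D(j,z)$ for all guarded pairs $(j,z)$.
Apply Lemma \ref{sunflower} to $N_e,F(e),S,v$, {\tt PUSH} the resulting layer,
and open the task.
\end{quote}

A guard $(j,v)$ survives the closing of its task and lasts until the task
becomes idle. The lowest $j$ layers stay in place during this time, since they
belong to earlier tasks. So Lemma \ref{reach} applies to $(j,v)$ at every stack
operation. While the task is open it also applies to the pairs $(j+1,g_iv)$,
because $D(j+1,g_iv)\subseteq D(j,v)$.

\subsection{What SHUFFLE Prints}

\begin{lemma}
\label{invariants}
An open task silences at most one value of $r_e$. At all times, whatever has
been printed on input $r$ is contained in the view of $r$.
\end{lemma}

\Proof Consider an open task with guard $(j,v)$. The sets $D(j+1,g_iv)$ begin as
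distinct singletons and stay disjoint by Lemma \ref{reach}(iii). The tag $a$ of
case (1) was created later, on a single cell. So it reached at most one pair
$(j+1,g_iv)$, and this has not changed since. When case (1) is applied, the stack
has height $j+1$. Hence $(a,g_iv)\in X$ for at most one $i$.

By Lemma \ref{reach}(i), only the deletion in case (2) can shrink a view. From
the view of $r$ it removes the event $(a',(h^j_r)^{-1}v)$. Let $i=r_e$, and
consider the draft just before the task's own {\tt POP}. If $(a',g_iv)\notin X$,
then the event is not in the view of $r$, so it has not been printed. Otherwise
$a'$ reaches $(j+1,g_iv)$, and it already did when it was created. Then $r$ has
been silenced ever since, and again the event has not been printed. \Qed

A task becomes idle only when an earlier one acts, and it acts at most twice
after each start. By induction, task $m$ is started for a last time at some
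stage $s_m$, and $s_0<s_1<\cdots$. Call the task {\em permanent} if it then stays
open forever. A permanent task is due only finitely often.

After step 1 of stage $s_m$, no task before $m$ ever acts again. So at step 3
of that stage the stack consists exactly of the layers of the permanent tasks
before $m$. Let $k_m$ be its height and $X_m$ the draft at that moment. From now
on, $h^j_r$ refers to the stack of permanent layers.

\begin{lemma}
\label{limit}
(i) For each $e$, the value of $v(e)$ at stage $s_m$ is the same for all
large $m$.

(ii) Each cell is fixed by all elements of all but finitely many permanent
layers.

(iii) For each $r$ there is an $h_r\in\Gamma$ such that $h^{k_m}_r\to h_r$ and
$(h^{k_m}_r)^{-1}\to h_r^{-1}$ pointwise.
\end{lemma}

\Proof Permanent layers have distinct indices. By case (0), these are less than
$b_\infty$. So if $\Gamma$ is locally compact there are only finitely many, and
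all claims are trivial.

Otherwise, for each $n$ let $J_n$ be the highest position of a permanent layer
with index less than $n$, or 0 if there is none. The set (\ref{F}) is constant
once $k_m\ge J_e$, which gives (i). A permanent layer above position $J_n$ has
an index $e\ge n$, and $J(e)\ge J_n$ held when it was pushed. Its elements
therefore fix $n$ and $h^{J_n}_r(n)$. This gives (ii). It also shows that
$h^j_r(n)$ and $(h^j_r)^{-1}(n)$ are constant for $j\ge J_n$. Thus the limit is
a permutation, and it lies in the closed group $\Gamma$. \Qed

\noindent{\bf Proof of Theorem \ref{evasion}.} Let $\Phi$ be {\bf SHUFFLE}, and
put
\[
x=\{(a,n):\ (a,n)\in X_m\ \mbox{ for all large } m\}.
\]
Call $r$ {\em good} if no permanent task silences it after the task's last
start. By Lemma \ref{invariants}, the good inputs have probability at least
$1-\sum_e1/N_e=1/2$.

A good input prints $(h^{k_m}_r)^{-1}X_m$ at stage $s_m$. By the same lemma,
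this set includes everything printed earlier. So these sets increase to
$\Phi(r)$. By Lemma \ref{limit}(iii), $(a,h_r^{-1}n)\in\Phi(r)$ iff
$(a,n)\in X_m$ for all large $m$. That is, $h_r\Phi(r)=x$ for every good $r$.

Now suppose $y_e=gx$ with $g\in\Gamma$ and $e<b_\infty$. There are three cases.

{\em Some permanent task $(e,u)$ never obtains a marker after its last start.}
Let $n=g^{-1}u$ and fix a good $r$. Choose $m$ beyond this task, and so large
that $(h^{k_m}_r)^{-1}n=h_r^{-1}n$. The tag $a$ put on $n$ at stage $s_m$
satisfies $(a,h_r^{-1}n)\in\Phi(r)$. Hence $(a,n)\in x$ and $(a,u)\in y_e$. The
task is then due at all large stages, a contradiction.

{\em Some permanent task $(e,u)$ ends up with a marker $a'$, created for the
tag $a$.} Then $(a,u)\in y_e$. The labels $a$ and $a'$ occupy the same cells of
the draft forever, since stack operations treat them alike and no deletion
concerns them. So they occupy the same cells in $x$, and in $y_e=gx$. Hence
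$(a',u)\in y_e$, and again the task is due at all large stages.

{\em No permanent task has first component $e$.} Let $v$ be the final value of
$v(e)$ from Lemma \ref{limit}(i). Choose a task $m$ equal to $(e,gv)$, with $m$
so large that $v(e)=v$ at stage $s_m$, that $b(s)>e$ for $s\ge s_m$, and that all
permanent layers of later tasks fix $v$. This task is opened at stage $s_m$. It
is not permanent, so it is closed by case (2). Its marker thus satisfies
$(a',gv)\in y_e$.

After the deletion, $a'$ does not reach $(k_m,v)$. This pair stays guarded
forever, so $a'$ never reaches it again. At each stage $s_{m'}$ with $m'>m$ we
have $v\in D(k_m,v)$ in step 3, and hence $(a',v)\notin X_{m'}$. Therefore
$(a',v)\notin x$ and $(a',gv)\notin gx=y_e$, a contradiction. \Qed

\subsection{The Lower Bounds}

\noindent{\bf Proof of the rest of Theorem \ref{main}.} Order $B^*$ by length
and then lexicographically. Let $y_e$ be the history that Lemma
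\ref{translate}(i) assigns to the $e$-th string.

For (c), take $b(s)=s$. Theorem \ref{evasion} gives $K^C[x]=\infty$, and Lemma
\ref{translate}(ii) gives $P^C[x]>0$.

For (b), note that ``$p$ outputs $N$ with oracle $A''$'' is a $\Sigma^0_3$
relation relative to $A$. So there is an $A$-recursive predicate $R$ such that
the relation holds iff, for some $t$, there are infinitely many $s$ with
$R(p,N,t,s)$. Given $p$, let $q(s)$ be the least $\langle N,t\rangle\le s$ with
$R(p,N,t,s)$, or $s$ if there is none. Put $b(s)=2^{q(s)+1}$.

Let $p$ have at most $k$ bits and output $N=BB^{A''}(k)$. Then $\liminf q(s)$ is
the least pair that satisfies $R$ infinitely often, and its first component
is $N$. Hence $2^{N+1}\le b_\infty<\infty$. Theorem \ref{evasion} now defeats all
programs of length at most $N$, with a sampler of $k+O(1)$ bits. We obtain
\[
K^C[x]>BB^{A''}(k),\qquad P^C[x]\ge2^{-k-O(\log k)} .
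\]
Take $k=\lfloor n-c\log n\rfloor$ with $c$ large enough. \Qed

\section{Completely Specified Histories}
\label{specified}

A list of events never has to state that something does not happen. We now
require the machine to settle every detail, as it does when the history is the
output bitstring itself.

Let $(Y,d)$ be a complete metric space with a dense sequence of {\em basic
points} whose distances are uniformly computable. A {\em basic ball}
$\ball(q,t)$ is an open ball with basic center and positive rational radius. It
is {\em well inside} $\ball(q',t')$ if $d(q,q')+t<t'$. A bitstring
{\em specifies} $x\in Y$ if it encodes basic points $q_k$ with
$d(q_k,x)\le2^{-k}$ for all $k$.

Let a group act on $Y$. For $C\in\{M,G\}$, define $\bar K^C[x]$ and
$\bar P^C[x]$ as before, with specifying in place of listing. For $Y=B^\infty$
these are, up to the usual constants, the least complexity and the total
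probability of the strings in $[x]$, in the sense of \cite{Schmidhuber}.

Parts (ii) and (iii) of Lemma \ref{translate} carry over, with samplers that
print a bitstring using oracle $A$. Only $C=G$ needs comment. For (ii), a
general machine reruns the program with better and better approximations of
$\emptyset'$. For (iii), apply the earlier proof to both bit values, and print at
each position the first value found.

\subsection{A Coding Theorem for Locally Compact Groups}

\begin{definition}[Effective actions]
A continuous action of a locally compact group $\Gamma$ on $Y$ is
{\em effective} if $\Gamma$ has a dense sequence $(\gamma_j)$ and a compact
neighborhood $Q$ of the identity such that the maps $(j,z)\mapsto\gamma_jz$ and
$(q,z)\mapsto d(q,Qz)$ are computable.
\end{definition}

Examples are translations of lattice configurations, and the Poincar\'e group
acting on continuous scalar fields with the topology of uniform convergence on
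compact sets.

\begin{theorem}
\label{metric}
For every effective action of a locally compact group and $C\in\{M,G\}$,
\[
\bar P^C[x]\ge2^{-n}\quad\mbox{implies}\quad \bar K^C[x]\le4n+O(\log n).
\]
\end{theorem}

\Proof Put $\delta=2^{-n-1}$ and $\eta=\delta^2/16$. Let $T$ be the set of $r$
for which $\Phi_n(r)$ specifies a point of $[x]$, so that $\Pr T\ge\delta$. We
first find a program for a point of $[x]$ using the oracle $A'$, and then
replace this oracle by $A$.

\medskip\noindent{\bf (A) Profiles.} Given a basic ball $Z=\ball(q_0,\rho)$,
define the {\em profile} of $z\in Y$ on basic points by
\[
\phi_z(q)=\min\{d(q,Qz),\ \rho-d(q,q_0)\}.
\]
It is computable from $z$ and depends only on $Qz\cap Z$.

If $\phi_z(q_0)\le\rho/2$, then a point of $Qz$ is uniformly computable from
$\phi_z$. Indeed, $\phi_z(q)<t<\rho-d(q,q_0)$ holds iff $\ball(q,t)$ is well
inside $Z$ and meets $Qz$. Such balls exist, and each has arbitrarily small ones
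well inside it. A shrinking nested sequence of them converges to a point of the
closed set $Qz$.

For a suitable $Z$, small changes of coordinates do not affect the profile
of $x$. Let $V$ be a symmetric open neighborhood of the identity with
$V^2\subseteq Q$. The compact set $(Q^2\setminus V\,\mathrm{Stab}(x))\,x$ does
not contain $x$. Choose $Z_x=\ball(q_0,\rho)$ disjoint from it, with
$d(q_0,x)<\rho/2$. Then $Q^2x\cap Z_x\subseteq Vx$. For $z\in Vx$ we have
$Vx\subseteq Qz\subseteq Q^2x$, so $Qz\cap Z_x=Vx\cap Z_x$. Thus, for $Z=Z_x$,
\begin{equation}
\label{constant}
\phi_z=\phi_x\ \mbox{ for all } z\in Vx,\qquad \phi_x(q_0)\le\rho/2 .
\end{equation}

\medskip\noindent{\bf (B) Voting.} A {\em candidate} consists of a basic ball
$Z=\ball(q_0,\rho)$, a clopen set $S\subseteq B^\infty$ with $\Pr S>\delta/4$,
and a locally constant function $j:S\to\N$. On each $r\in S$, run the algorithm
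for the profile of $\gamma_{j(r)}\Phi_n(r)$. It {\em reports} rational intervals
for the values at basic points. For $r\in T$ the reports are correct and become
arbitrarily short. For other $r$ they may be anything.

A pair $(r,r')\in S^2$ {\em clashes} if the two inputs report disjoint intervals
for the same point, or if $r$ reports an interval entirely above $\rho/2$ for
$q_0$. The candidate is {\em coherent} if the clashing pairs have product
measure at most $\eta^2$. They form an effectively open set relative to $A$, so
$A'$ decides coherence.

Each candidate defines a program with oracle $A$. To approximate a profile
value at $q$ within $\epsilon$, it searches for a closed rational interval $I$
of length at most $\epsilon$ such that inputs of measure greater than $\eta$
report subintervals of $I$ for $q$. From these values it computes a point as
in (A).

We claim that this program specifies a point of $[x]$ if the candidate is
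coherent and $\tau=\Pr(S\cap T)\ge2\eta$. Two inputs in $S\cap T$ with different
profiles clash. So the pairs in $(S\cap T)^2$ with equal profiles have measure
at least $\tau^2-\eta^2$. This measure is the sum of the squared masses of the
individual profiles, which is at most $\tau$ times the largest mass. Hence one
profile $\phi_z$, with $z\in[x]$, is shared by a set $R\subseteq S\cap T$ of
measure at least $\tau-\eta^2/\tau>\eta$.

We have $\phi_z(q_0)\le\rho/2$, since otherwise all of $R^2$ would clash. The
search for $I$ always succeeds because of $R$. Every $I$ found contains
$\phi_z(q)$, since otherwise all its reporters would clash with all of $R$. So
the program computes $\phi_z$, and then a point of $Qz\subseteq[x]$.

\medskip\noindent{\bf (C) Few candidates suffice.} With oracle $A'$, keep
selecting coherent candidates whose sets $S$ are disjoint from those selected
before. Fewer than $4/\delta$ are selected. Suppose each meets $T$ in measure
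less than $2\eta$. Then the uncovered part $T'$ of $T$ has measure greater than
$\delta-8\eta/\delta=\delta/2$.

Use the ball $Z_x$. By (\ref{constant}) and the density of the $\gamma_j$, each
$r\in T'$ has a least $j_0(r)$ such that $\gamma_{j_0(r)}\Phi_n(r)$ has profile
$\phi_x$. Approximate finitely many level sets of $j_0$ by disjoint clopen sets
that avoid the selected ones. This yields a candidate in which all inputs,
except for measure at most $\eta^2/2$, lie in $T'$ and have $j(r)=j_0(r)$. No
two such inputs clash. So the candidate is coherent and the selection would have
continued, a contradiction.

Thus some selected candidate's program specifies a point of $[x]$. Its position
in the selection takes $n+3$ bits. Given $n$ and this position, the limit lemma
yields an $A$-recursive sequence of programs $\pi_0,\pi_1,\ldots$ that is
eventually constant and correct.

\medskip\noindent{\bf (D) Absorbing early mistakes.} Let $L$ be the set of basic
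balls that meet $[x]$. For any $z\in[x]$, these are the balls containing some
$\gamma_jz$. Hence a sampler of $O(\log n)$ bits enumerates $L$ with probability
at least $\delta$. By Theorem \ref{solovay}, $3n+O(\log n)$ bits suffice to
enumerate $L$. Keep a current ball, initially the first one enumerated. Restart
the following routine, keeping the current ball, whenever $\pi_s$ changes.

\begin{quote}
Let $z$ be the point that $\pi_s$ purports to specify. Find $j$ with $\gamma_jz$
in the current ball. Then repeatedly replace the current ball by a member of $L$
that is well inside it, has at most half its radius, and contains $\gamma_jz$.
\end{quote}

A wrong program may stall or mislead the routine, but the current ball always
meets $[x]$. So after the last restart all searches succeed, and the nested
balls shrink to a point of $[x]$. Their centers specify it. In total we have
used $4n+O(\log n)$ bits. \Qed

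\subsection{No Coding Theorem for Integer Gauge Symmetry}

Local compactness cannot be dropped from Theorem \ref{metric}, even for abelian
groups. Let a history consist of {\em sheets} $x_{e,s}:\Z^2\to\{0,1,2\}$, one for
each $(e,s)\in\N^2$. The space $Y$ of these histories is recursively homeomorphic
to $B^\infty$. The group $\Z^{\N}\times\Z^{\N^2}\cong\Z^{\N}$ acts on $Y$: the
element $(\alpha,\beta)$ shifts sheet $(e,s)$ horizontally by $\alpha_e$ and
vertically by $\beta_{e,s}$.

\begin{theorem}
\label{gauge}
For every $\epsilon>0$, some recursive probability measure on $Y$ gives mass at
least $1-\epsilon$ to an orbit with no recursive member. Some limit-computable
probability measure gives mass at least $1-\epsilon$ to an orbit with no
limit-computable member.
\end{theorem}

\Proof We build a sampler that specifies a point on every input, so that its
distribution is $A$-recursive. The two claims are the cases $A=\emptyset$ and
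$A=\emptyset'$. Choose a recursive sequence of powers of two $N_e$ with
$\sum1/N_e\le\epsilon$. Let $t_0,t_1,\ldots$ enumerate $\Z$.

The sheets for different $e$ are treated independently. Fix $e$, and let $y$ be
the $e$-th partial $A$-recursive history. Draw $i\in\{0,\ldots,N_e-1\}$
uniformly, and take primes $N_e<p_0<p_1<\cdots$. By time $m$, rows
$-m,\ldots,m$ of sheets $(e,0),\ldots,(e,m)$ are fixed. They are zero unless
stated otherwise, and the timing does not depend on $i$. Perform rounds
$s=0,1,\ldots$, where round $s$ concerns only sheet $(e,s)$.

\begin{quote}
{\bf 1.} In the next free row, write 1 in all columns congruent to $i$ modulo
$p_s$. Wait until $y$ shows a 1 on this sheet, say in column $t$. Put
$j=(t-t_s)\bmod p_s$.

{\bf 2.} Unless $i=j$, write 2 in the same columns of the next free row. Wait
until $y$ shows a 2 in column $t$ of this sheet.

{\bf 3.} Let $w_0,\ldots,w_{N_e-1}$ be the blocks of rows fixed so far for the
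various values of $i$. Leaving $w_i$ in place, complete the sheet so that from
bottom to top it reads: zero rows, $w_0,\ldots,w_{N_e-1}$, zero rows.
\end{quote}

A completed sheet has horizontal period $p_s$. It depends on $i$ only through a
vertical shift, and has no 2 in any column congruent to $j$.

Suppose all rounds end. Then all values of $i$ give equivalent sheets. If $y$
arose from them with $\alpha_e=t_s$, then sheet $(e,s)$ would have a 2 in column
$t-t_s\equiv j$. So no value of $\alpha_e$ is possible.

Suppose round $s$ waits forever. Then all later sheets are zero. Discard the
value $i=j$ if the wait is in step 2. For any two remaining values $i$ and $i'$,
choose $\alpha_e$ divisible by $p_0\cdots p_{s-1}$ and congruent to $i'-i$
modulo $p_s$. Together with vertical shifts of the completed sheets, this
carries the output for $i$ to the output for $i'$. If the wait is in step 1,
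then our sheet has a 1 and that of $y$ has none. If it is in step 2, then $y$
has a column with a 1 but no 2, and our sheet has no such column.

In every case we discard at most one value of $i$ for each $e$. The remaining
inputs have probability at least $1-\epsilon$ and yield a single orbit, which
contains no $A$-recursive history. \Qed

\subsection{Tighter Bounds?}

We do not claim that the factors 3 and 4 in Theorems \ref{main}(a) and
\ref{metric} are optimal. A factor $\kappa$ in Theorem \ref{solovay} would give
$\kappa$ and $\kappa+1$, respectively. Also, Theorems \ref{metric} and
\ref{gauge} do not form a complete classification for specified histories. We
leave open which groups that are not locally compact admit a coding theorem
there.

\section{Consequences for Physics}
\label{physics}

\subsection{Which Symmetries Are Harmless?}

A finite gauge group at each site of a lattice gives a compact group, so Occam's
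razor survives. Adding lattice translations gives a locally compact group. Now
it matters how the history is delivered. If it is specified completely, probable
universes remain simple. If its events are merely listed, they remain
describable, but no $A''$-recursive function bounds their description length in
terms of their probability.

Independent integer shifts at infinitely many sites, the order-preserving
reparametrizations of rational time, and arbitrary renamings of points all form
groups that are not locally compact. For each of them, some universe has
positive probability although no finite program lists it in any coordinates.
Each of its presentations then has probability zero, by Theorem \ref{solovay}.
In Schmidhuber's setting only describable histories have positive individual
probability \cite[Section 7.2]{Schmidhuber}. For these groups, that conclusion
depends on counting different coordinates as different universes. Our examples
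are artificial, and we make no claim that our own universe resembles them.

\subsection{Relation to Previous Work}

For the trivial group, Theorem \ref{main}(a) is Solovay's inequality, and the
compact case is a short reduction to it. Vereshchagin \cite{Vereshchagin}
lowered its factor to 2 for finite sets. For the group of all permutations,
Theorem \ref{main}(c) follows from the work of Slaman and Wehner
\cite{Slaman,Wehner} when $C=M$. For the other classes it follows from
Greenberg, Montalb\'an and Slaman \cite{GMS}, whose structure is computed by
almost every oracle but has no hyperarithmetic copy. To our knowledge part (b),
part (c) for general groups, and Theorems \ref{metric} and \ref{gauge} are new.
The organization of {\bf SHUFFLE} is that of a standard finite injury argument
\cite{Soare}, and the voting in Theorem \ref{metric} descends from
\cite{deLeeuw}.

Hirschfeldt, Jockusch, Kuyper and Schupp \cite{HJKS} proved an analogue of
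\cite{deLeeuw} for sequences identified up to errors of density zero. Melnikov
and Montalb\'an \cite{MM} extended several results of computable structure
theory to Polish group actions. Banerjee's coding theorem \cite{Banerjee} has a
different aim: it describes a finite string as the fixed point of a symmetry.

Our two dividing lines also occur in descriptive set theory. Compact groups are
exactly the Polish groups all of whose actions can be classified by real
invariants \cite{Solecki}. Among closed permutation groups, the locally compact
ones are exactly those all of whose orbit relations are essentially countable
\cite{Kechris,KMPZ}. Those results concern Borel maps and do not bound program
sizes. The profiles in Theorem \ref{metric} play the role of Kechris's countable
sections \cite{Kechris}.

\section{Concluding Remarks}

Coding theorems turn agreement among many random programs into one short
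program. Under a symmetry the programs agree only up to a change of coordinates,
and the short program must choose coordinates of its own. For listed histories,
a compact group makes this choice cheap. Any other locally compact group makes
it possible, at a worst-case cost of busy beaver size. Every remaining group can
make it impossible. An algorithmic theory of everything that appeals to Occam's
razor must therefore state its symmetry group along with its prior.

\begin{thebibliography}{99}

\bibitem{Banerjee}
R.~Banerjee. A geometric coding theorem. arXiv:2607.13796, 2026.

\bibitem{deLeeuw}
K.~de Leeuw, E.~F. Moore, C.~E. Shannon, and N.~Shapiro. Computability by
probabilistic machines. In {\em Automata Studies}, pages 183--212. Princeton
University Press, 1956.

\bibitem{ErdosRado}
P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets.
{\em Journal of the London Mathematical Society}, 35:85--90, 1960.

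\bibitem{GMS}
N.~Greenberg, A.~Montalb\'an, and T.~A. Slaman. Relative to any
non-hyperarithmetic set. {\em Journal of Mathematical Logic}, 13, 2013.
arXiv:1110.1907.

\bibitem{HJKS}
D.~R. Hirschfeldt, C.~G. Jockusch, R.~Kuyper, and P.~E. Schupp. Coarse
reducibility and algorithmic randomness. {\em Journal of Symbolic Logic},
81:1028--1046, 2016.

\bibitem{Kechris}
A.~S. Kechris. Countable sections for locally compact group actions.
{\em Ergodic Theory and Dynamical Systems}, 12:283--295, 1992.

\bibitem{KMPZ}
A.~S. Kechris, M.~Malicki, A.~Panagiotopoulos, and J.~Zielinski. On Polish
groups admitting non-essentially countable actions. arXiv:1909.08110, 2019.

\bibitem{Levin}
L.~A. Levin. Laws of information conservation (nongrowth) and aspects of the
foundation of probability theory. {\em Problems of Information Transmission},
10(3):206--210, 1974.

\bibitem{MM}
A.~Melnikov and A.~Montalb\'an. Computable Polish group actions.
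{\em Journal of Symbolic Logic}, 83, 2018.

\bibitem{Schmidhuber}
J.~Schmidhuber. Algorithmic theories of everything. Technical Report
IDSIA-20-00, Version 2.0, 2000. arXiv:quant-ph/0011122.

\bibitem{Slaman}
T.~A. Slaman. Relative to any nonrecursive set. {\em Proceedings of the AMS},
126:2117--2122, 1998.

\bibitem{Soare}
R.~I. Soare. {\em Recursively Enumerable Sets and Degrees}. Springer, 1987.

\bibitem{Solecki}
S.~Solecki. Actions of non-compact and non-locally compact Polish groups.
{\em Journal of Symbolic Logic}, 65:1881--1894, 2000.

\bibitem{Solovay}
R.~M. Solovay. On random r.e.\ sets. In {\em Non-Classical Logics, Model Theory
and Computability}, pages 283--307. North-Holland, 1977.

\bibitem{Tegmark}
M.~Tegmark. Is ``the theory of everything'' merely the ultimate ensemble theory?
{\em Annals of Physics}, 270:1--51, 1998.

\bibitem{Vereshchagin}
N.~K. Vereshchagin. Kolmogorov complexity of enumerating finite sets.
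{\em Information Processing Letters}, 103:34--39, 2007.

\bibitem{Wehner}
S.~Wehner. Enumerations, countable structures and Turing degrees.
{\em Proceedings of the AMS}, 126:2131--2139, 1998.

\end{thebibliography}

\end{document}
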